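\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\oX}{\overline{X}}
\DeclareMathOperator*{\essinf}{essinf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
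\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf Sharp Smoothness of Semiconvex Value Functions for Infinite Dimensional Non-Markovian Stochastic Control Systems with Quadratic Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smoothness in the state variable of the value function $V$ for semilinear stochastic evolution equations with random coefficients and a controlled, possibly degenerate, diffusion. The control is unconstrained, enters the drift and the diffusion through state independent linear operators $B$ and $D$, and has a coercive quadratic cost with weight $R\ge\rho D^*D$. We assume that $\lambda\le V_{xx}\le\Lambda$ in the sense of convexity, with $\lambda>-\rho$; this is automatic for linear-convex problems. There are three results.
(1) If the data are uniformly of class $C^s$ in the state, with $s>2$ not an integer, and merely measurable in the sample point, then $V$ is of class $C^s$ provided that $s<2\sqrt\kappa/(\sqrt\kappa-1)$, where $\kappa=(\rho+\Lambda)/(\rho+\lambda)$. This exponent cannot be raised. In particular, smooth data guarantee a third derivative exactly when $\kappa<9$.
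(2) If the data are uniformly continuous functionals of the Brownian path, for instance deterministic, the state costs are Lipschitz, and the uncontrolled part of the diffusion is bounded, then the restriction on $s$ disappears: smooth data give a $C^\infty$ value function for every $\kappa$.
(3) In both cases the first order adjoint processes of the maximum principle are expressed through $V$. For smooth deterministic data as in (2), this gives a $C^\infty$ optimal feedback.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} 93E20, 49N60, 60H15, 60G44.

\medskip

\noindent{\bf Key Words:} value function; higher regularity; controlled diffusion; random coefficients; maximum principle; dynamic programming; Burkholder's inequality.

\section{Introduction}

The Pontryagin maximum principle (PMP) describes an optimal control through adjoint processes, and the dynamic programming principle (DPP) describes it through the value function $V$. The classical link between them identifies the adjoint processes with derivatives of $V$ along the optimal state. For stochastic systems this link comes from It\^o's formula for $V_x$, so it is stated for value functions with three derivatives in $x$. See \cite[Chapter 5]{YZ} for finite dimensions, \cite{CL} for Markovian stochastic evolution equations (SEEs), and the recent work of L\"u and Gao \cite[Theorem 3.2]{LG} for SEEs with random coefficients. In these results the smoothness of $V$ is a hypothesis. Since $V$ may have corners, the natural question is an analogue of Hilbert's nineteenth problem:

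\smallskip

{\bf Problem (S).} If the data are smooth and $V$ has no corners, how smooth is $V$?

\smallskip

For uniformly elliptic Markovian problems in finite dimensions, the answer comes from the Evans--Krylov and Schauder theories \cite{Kr}. With random coefficients, $V$ is governed by Peng's stochastic Hamilton--Jacobi--Bellman equation \cite{Pe}. Viscosity solutions of this equation are treated in \cite{Qi}. The Schauder theory of \cite{LTY} applies to it when the diffusion is nondegenerate and uncontrolled. Twice differentiable value functions are assumed in the duality theory of \cite{BDFF}.

Without ellipticity, the known results rely on convexity. The closest one in our setting is due to de Feo, \'Swi\c ech and Wessels \cite{FSW}, who prove $C^{1,1}$ regularity for Markovian SEEs. Second derivatives are obtained in \cite{BGY,BHTY} for mean field type problems, and by Kramkov and S\^irbu \cite{KS} for optimal investment. Analyticity is known for special utilities in special markets \cite{MSZ}. We know of no published result giving higher derivatives for general costs when the diffusion is both controlled and degenerate. The obstacle is one of integrability. The derivative of the optimal control with respect to the initial state solves a linear quadratic problem with random weights. Energy estimates bound its second moment only, whereas the $j$th derivative of $V$ involves its $j$th moment.

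This paper answers {\bf Problem (S)} for systems in which the control enters linearly and has a quadratic cost. The answer depends on how the coefficients vary with the sample point. To state it, we need some notation.

\smallskip

Let $H$, $U$ and $\widetilde H$ be separable real Hilbert spaces, and let $\cL_2^0$ be the space of Hilbert--Schmidt operators from $\widetilde H$ to $H$. Let $W$ be a cylindrical Brownian motion on $\widetilde H$, with augmented natural filtration $\{\cF_t\}_{t\in[0,T]}$, and write $\E_t=\E(\,\cdot\,|\cF_t)$. Let $A$ generate a $C_0$-semigroup $S(\cdot)$ on $H$ with $|S(t)|\le e^{c_At}$. Operators on $H$ act on $\cL_2^0$ by composition. For $s=m+\alpha$, with an integer $m\ge2$ and $0<\alpha<1$, and for an $m$ times Fr\'echet differentiable map $\f$ on $H$, put
$$
[\f]_s=\sum_{j=2}^m\sup_x|\f^{(j)}(x)|+\sup_{x\ne y}\frac{|\f^{(m)}(x)-\f^{(m)}(y)|}{|x-y|^\alpha}.
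$$

The control system is
\begin{equation}\label{sys}
\begin{cases}
dX=\big(AX+a(t,X)+B(t)u\big)dt+\big(b(t,X)+D(t)u\big)dW(t),& t\in(t_0,T],\\
X(t_0)=\xi,
\end{cases}
\end{equation}
where $\xi\in L^2_{\cF_{t_0}}(\Omega;H)$ and $u\in L^2_{\mathbb F}(t_0,T;U)$. The cost functional and the value function are
$$
\cJ(t_0,\xi;u)=\E_{t_0}\Big[\int_{t_0}^T\Big(g(t,X)+\frac12\la R(t)u,u\ra\Big)dt+h(X(T))\Big],\qquad V(t_0,x)=\essinf_u\cJ(t_0,x;u).
$$
All coefficients may be random. They are progressively measurable (strongly so for operators), and $h$ is $\cF_T$-measurable. We use the following assumptions, in which all constants are deterministic.

\smallskip

{\bf (S1)} {\it The operators $B(t)\in\cL(U;H)$, $D(t)\in\cL(U;\cL_2^0)$ and $R(t)=R(t)^*\in\cL(U)$ are uniformly bounded. There are $\delta,\rho>0$ such that $R\ge\delta I$ and $R\ge\rho D^*D$.}

\smallskip

{\bf (S2)} {\it For a given noninteger $s>2$ there is $L$ such that $|a_x|+|b_x|\le L$, and $|\f(0)|+|\f_x(0)|+[\f]_s\le L$ for $\f=a(t,\cdot),\,b(t,\cdot),\,g(t,\cdot),\,h$. At least one of the following holds: {\rm(i)} $|g_x|+|h_x|\le L$; {\rm(ii)} $a$ and $b$ are affine in $x$, and $g$ and $h$ are convex in $x$.}

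\smallskip

{\bf (S3)} {\it There are $\Lambda>\lambda>-\rho$ such that, for every $t\in[0,T]$, almost surely $V(t,\cdot)-\frac\lambda2|\cdot|^2$ is convex and $V(t,\cdot)-\frac\Lambda2|\cdot|^2$ is concave.}

\smallskip

Assumption {\bf (S3)} is our quantitative form of the absence of corners. It holds automatically in case (ii), and also in case (i) when $\delta$ is large (Proposition \ref{p-S3}). We set
\begin{equation}\label{sstar}
\kappa=\frac{\rho+\Lambda}{\rho+\lambda},\qquad s_*=\frac{2\sqrt\kappa}{\sqrt\kappa-1}.
\end{equation}

For the last assumption, let $\beta=\Theta W$, where $\Theta$ is a Hilbert--Schmidt operator from $\widetilde H$ onto a dense subspace of a Hilbert space $H_0$. A {\it path} is an element $\gamma\in C([0,T];H_0)$ with $\gamma(0)=0$. We write $\gamma^t=\gamma(\cdot\wedge t)$ and $|\gamma|_t=\sup_{[0,t]}|\gamma|$.

\smallskip

{\bf (S4)} {\it Case {\rm(i)} of {\bf (S2)} holds and $b$ is bounded. Each coefficient $\f\in\{a,b,g,h,B,D,R\}$ has the form $\f(t,\beta,x)$, with $t=T$ for $h$. The bounds just stated and those in {\bf (S1)}--{\bf (S2)} hold with any path in place of $\beta$, and
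$$
\sup_x|\f(t,\gamma,x)-\f(t,\gamma',x)|\le\varpi(|\gamma-\gamma'|_t)
$$
for a bounded modulus of continuity $\varpi$.}

\smallskip

For deterministic coefficients, {\bf (S4)} reduces to its first sentence. We consider:

\smallskip

{\bf Problem (OP).} Given $x\in H$, find $\bar u$ such that $\cJ(0,x;\bar u)=V(0,x)$.

\smallskip

We say that $V$ is {\it of class $C^s$} if there is a constant $K$ such that $[V(t,\cdot)]_s\le K$ a.s.\ for every $t\in[0,T]$. Our main results are as follows.

\begin{itemize}
\item Under {\bf (S1)}--{\bf (S3)}, $V$ is of class $C^s$ if $s<s_*$ (Theorem \ref{t-meas}). For every $\kappa>1$ there is a scalar convex problem with smooth data whose value function has no Taylor expansion with remainder $o(|x|^{s_*})$ (Theorem \ref{t-sharp}). So, in this class, smooth data guarantee the third derivative assumed in \cite{LG} if and only if $\kappa<9$.
\item Under {\bf (S1)}--{\bf (S4)}, $V$ is of class $C^s$ with no restriction on $s$ or $\kappa$ (Theorem \ref{t-cont}). Smooth data then give a $C^\infty$ value function, in any dimension and however degenerate the noise is.
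\end{itemize}

The proofs borrow their plan from the theory of elliptic equations in the plane \cite{Mo,Me,AIM}. There, a small gain of integrability gives H\"older continuity of the linearized coefficients, and continuity gives every exponent. We rewrite the second variation of the cost as a Beltrami equation in which a martingale transform replaces the Beurling transform, and we solve it by Burkholder's inequality \cite{Bu,Wa}. The number $s_*$ is the critical exponent of Astala \cite{As} and Leonetti--Nesi \cite{LN}. It appears here in every dimension, because Burkholder's constant is the same in all Hilbert spaces. The second step is modeled on Beltrami equations with VMO coefficients \cite{AIS} and on the slicing of BMO martingales (see \cite{DT}). The counterexample uses Burkholder's zigzag martingales in the form of Faraco's staircase laminate \cite{Fa}.

Section \ref{s-aux} reduces {\bf Problem (S)} to a linear question on short time intervals. Section \ref{s-reg} proves the two regularity theorems, and Section \ref{s-rel} applies them to the relationship between PMP and DPP. Section \ref{s-ex} contains examples and counterexamples. Two calculus lemmas are proved in the Appendix.

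\section{Dynamic programming and expansions for Problem (OP)}\label{s-aux}

Replacing $A$ by $A-c_AI$ and $a$ by $a+c_Ax$, we assume from now on that $|S(t)|\le1$. The letter $\cC$ denotes constants that depend only on $T$, on the constants in the assumptions and on the exponents involved. Any further dependence is shown by subscripts.

\subsection{Preliminaries}

For an interval $[t_0,t_1]$ and $1\le r<\infty$, put
$$
\cU^r=L^r_{\mathbb F}(\Omega;L^2(t_0,t_1;U)),\qquad \cX^r=L^r_{\mathbb F}(\Omega;C([t_0,t_1];H)).
$$
The norm of $\cU^r$ is written $\|\cdot\|_r$, and $r'$ is the conjugate exponent. Stochastic convolutions with a contraction semigroup satisfy the upper Burkholder--Davis--Gundy inequality for every $r\ge1$, by the dilation argument of \cite{HS}. Splitting the interval into short pieces gives the following estimate. If $y\in\cX^r$ is a mild solution of $dy=(Ay+F)dt+\Psi dW$ with $|F|\le L|y|+F_0$ and $|\Psi|\le L|y|+\Psi_0$, then
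\begin{equation}\label{see}
\|y\|_{\cX^r}\le\cC\big(\|y(t_0)\|_{L^r}+\|F_0\|_{L^r(\Omega;L^1(t_0,t_1))}+\|\Psi_0\|_{L^r(\Omega;L^2(t_0,t_1))}\big).
\end{equation}
In the same way, linear equations with bounded coefficients are uniquely solvable in $\cX^r$ when the right side of \eqref{see} is finite.

\begin{lemma}[\cite{Bu,Wa}]\label{l-burk}
Let $M,M'$ be continuous martingales on $[t_0,t_1]$ with values in a Hilbert space. Suppose that $|M'(t_0)|\le|M(t_0)|$ and that the difference of quadratic variations $[M]-[M']$ is nondecreasing. Then $\|M'(t_1)\|_{L^r}\le(r-1)\|M(t_1)\|_{L^r}$ for $2\le r<\infty$.
\end{lemma}

We also need the dual of $\cU^{r'}$ for $2\le r<\infty$. A bounded linear functional $\ell$ on $\cU^{r'}$ has the form
\begin{equation}\label{dual}
\ell(w)=\E\int_{t_0}^{t_1}\la F,w\ra dt,\qquad F\in\cU^r,\quad\|F\|_r\le d_r\|\ell\|,
\end{equation}
where $d_r$ depends only on $r$. Indeed, the Hahn--Banach theorem gives a representative $\widetilde F\in L^r(\Omega;L^2(t_0,t_1;U))$. One takes $F(t)=\E_t\widetilde F(t)$, and this projection is bounded on that space by Stein's inequality \cite{St}.

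\begin{definition}
Let $r\ge2$. A bilinear form $\cQ$ on $\cU^2$ is $r$-solvable with constant $M$ if there is $\mathcal R\in\cL(\cU^r)$ with $|\mathcal R|\le M$ such that $\cQ(\mathcal RF,w)=\E\int_{t_0}^{t_1}\la F,w\ra dt$ for all $F\in\cU^r$ and $w\in\cU^2$.
\end{definition}

\begin{lemma}\label{l-pert}
Let $\cQ$ be $r$-solvable with constant $M$. If $|\cQ'(v,w)-\cQ(v,w)|\le(2Md_r)^{-1}\|v\|_r\|w\|_{r'}$ for $v\in\cU^r$ and $w\in\cU^2$, then $\cQ'$ is $r$-solvable with constant $2M$.
\end{lemma}

\begin{proof}
By \eqref{dual}, $\cQ'-\cQ$ is represented by some $\mathcal E\in\cL(\cU^r)$ with $|\mathcal E|\le(2M)^{-1}$. The operator $\mathcal R(I+\mathcal E\mathcal R)^{-1}$ has the required properties.
\end{proof}

Next we record the DPP.

\begin{lemma}\label{l-dpp}
Assume {\bf (S1)}--{\bf (S2)}. For each $t$, $V(t,\cdot)$ has a version with $|V(t,0)|\le\cC$ and
$$
|V(t,x)-V(t,y)|\le\cC(1+|x|+|y|)|x-y|.
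$$
In case {\rm(i)} the factor $1+|x|+|y|$ can be omitted. For $\xi\in L^2_{\cF_{t_0}}(\Omega;H)$ we have $V(t_0,\xi)=\essinf_u\cJ(t_0,\xi;u)$. For $t_1\in[t_0,T]$ and $\Gamma\in\cF_{t_0}$,
\begin{equation}\label{dpp}
\E\big[1_\Gamma V(t_0,\xi)\big]=\inf_u\E\Big[1_\Gamma\Big(\int_{t_0}^{t_1}\big(g(t,X)+\tfrac12\la Ru,u\ra\big)dt+V(t_1,X(t_1))\Big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Put $n(u)^2=\E_{t_0}\int_{t_0}^T|u|^2dt$. The Lipschitz property in case (i), or convexity in case (ii), gives
$$
\cJ(t_0,\xi;u)-\cJ(t_0,\xi;0)\ge\tfrac\delta2n(u)^2-\cC(1+|\xi|)n(u),
$$
without the factor $1+|\xi|$ in case (i). We may replace $u$ by $0$ on the event where $0$ is cheaper. So only controls with $n(u)\le\cC(1+|\xi|)$ matter, and only those with $n(u)\le\cC$ in case (i). This class is stable under countable pasting along $\cF_{t_0}$, and by \eqref{see} its costs obey the stated Lipschitz bounds. These are the two properties on which the standard proof of the DPP rests, and the argument of \cite[Theorem 2.1 and Proposition 2.1]{LG} applies.
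\end{proof}

The next criteria for {\bf (S3)} are of the type used in \cite{FSW}.

\begin{proposition}\label{p-S3}
Assume {\bf (S1)}--{\bf (S2)}. The upper bound in {\bf (S3)} holds with a constant $\Lambda=\cC_0$ that does not depend on $R$. In case {\rm(ii)}, {\bf (S3)} holds with $\lambda=0$. If $\delta>\cC_0\max(1,\sup|D|^2)$, then {\bf (S3)} holds with $\lambda=-\cC_0$ and $\rho=\delta/\max(1,\sup|D|^2)$.
\end{proposition}

\begin{proof}
Condition on an event in $\cF_{t_0}$. Let $X$ and $X^\pm$ be the states for $(x,u)$ and $(x\pm y,u\pm v)$. By \eqref{see},
$$
\|X^\pm-X\|_{\cX^2}^2+\|X^++X^--2X\|_{\cX^1}\le\cC(|y|^2+\|v\|_2^2),
$$
and $X^++X^-=2X$ in case (ii). Hence the second difference of $\E[\int g\,dt+h]$ is at most $\cC_0(|y|^2+\|v\|_2^2)$ in absolute value. Taking $v=0$ gives the upper bound, since an infimum of concave functions is concave. In the other two statements, the expected cost minus $\frac\lambda2|x|^2$ is jointly convex in $(x,u)$, so its infimum over $u$ is convex.
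\end{proof}

\subsection{A family of auxiliary optimal control problems}

In this subsection we assume {\bf (S1)}--{\bf (S3)}. Fix an interval $[t_0,t_1]$ of length $\tau\le1$, put $\phi=V(t_1,\cdot)$, and suppose that
\begin{equation}\label{ind}
[\phi]_s\le K\quad\text{a.s.}
\end{equation}
Fix $\Gamma\in\cF_{t_0}$ with $\PP(\Gamma)>0$, and take all expectations and norms under $\PP(\cdot|\Gamma)$. After $t_0$, $W$ is still a cylindrical Brownian motion with the martingale representation property. No constant below depends on $\Gamma$ or on the interval. The auxiliary problem is to minimize over $u\in\cU^2$ the continuous functional
$$
J(\xi,u)=\E\Big[\int_{t_0}^{t_1}\big(g(t,X)+\tfrac12\la Ru,u\ra\big)dt+\phi(X(t_1))\Big].
$$
By \eqref{dpp}, its infimum is $\E V(t_0,\xi)$.

Fix $(\xi,u)$ and evaluate all derivatives along the corresponding state $X$. For $v,w\in\cU^2$, let $y^v$ and $z^{v,w}$ start from $0$ and solve
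\begin{align*}
dy&=(Ay+a_xy+Bv)dt+(b_xy+Dv)dW,\\
dz&=(Az+a_xz+a_{xx}[y^v,y^w])dt+(b_xz+b_{xx}[y^v,y^w])dW.
\end{align*}
The first and second variations at $(\xi,u)$ are
\begin{align*}
J'(\xi,u)w&=\E\Big[\int_{t_0}^{t_1}\big(\la Ru,w\ra+g_xy^w\big)dt+\phi_xy^w(t_1)\Big],\\
\cQ(v,w)&=\E\Big[\int_{t_0}^{t_1}\big(\la Rv,w\ra+g_{xx}[y^v,y^w]+g_xz^{v,w}\big)dt+\phi_{xx}[y^v(t_1),y^w(t_1)]+\phi_xz^{v,w}(t_1)\Big].
\end{align*}

In the next expansion, a perturbation of order $\e^j$ needs only moments of order $s/j$. Put $m=\lfloor s\rfloor$ and $n=\lfloor s/2\rfloor$, so that $1\le n<s/2$.

\begin{lemma}\label{l-exp}
Let $e\in H$ with $|e|\le1$, let $\|v_j\|_{s/j}\le M$ for $1\le j\le n$, and let $\|w\|_2\le1$. For $0\le\e\le1$,
\begin{equation}\label{exp}
\begin{aligned}
&J\Big(\xi+\e e,\;u+\sum_{j=1}^n\e^jv_j+\e^{s/2}w\Big)\\
&\quad=\sum_{i=0}^mc_i\e^i+\e^{s/2}\Big(J'(\xi,u)w+\sum_{j=1}^n\e^j\big(\cQ(v_j,w)+\ell_j(w)\big)\Big)+O(\e^s),
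\end{aligned}
\end{equation}
with a remainder bounded by $\cC_{K,M}\e^s$. The numbers $c_i$ do not depend on $w$ or $\e$. The linear functional $\ell_j$ depends only on $\xi,u,e,v_1,\dots,v_{j-1}$. Its norm on $\cU^{(s/j)'}$ is bounded in terms of $K$ and the norms $\|v_i\|_{s/i}$, $i<j$. If $e=0$ and $v_j=0$ for $j\ge2$, then $c_1=J'(\xi,u)v_1$ and $c_2=\frac12\cQ(v_1,v_1)$.
\end{lemma}

\begin{proof}
We use the index set $\cN$, the weights $|\nu|$ and the Taylor coefficients $T_\nu$ of Lemma \ref{l-taylor}.

{\bf Step 1.} We expand the state. Put $u_{(j,0)}=v_j$ for $1\le j\le n$, $u_{(0,1)}=w$ and $e_{(1,0)}=e$. Let all other $u_\nu$ and $e_\nu$ vanish. By induction on $|\nu|$, define $X_\nu$ by
$$
dX_\nu=(AX_\nu+T_\nu a+Bu_\nu)dt+(T_\nu b+Du_\nu)dW,\qquad X_\nu(t_0)=e_\nu,
$$
where $T_\nu$ is taken at the point $X(t)$ with the family $(X_\mu(t))_{\mu\in\cN}$. The term $T_\nu a$ is $a_xX_\nu$ plus bounded multilinear expressions in earlier $X_\mu$ whose indices add up to $\nu$. The same holds for $T_\nu b$. H\"older's inequality and \eqref{see} give $\|X_\nu\|_{\cX^{s/|\nu|}}\le\cC_M$. Therefore
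$$
Z=\max_\nu\sup_t|X_\nu(t)|^{1/|\nu|}\quad\text{satisfies}\quad\E Z^s\le\cC_M .
$$

Let $X^\e$ be the state on the left side of \eqref{exp}, and let $\widehat X=X+\sum_\nu\e^{|\nu|}X_\nu$. Apply Lemma \ref{l-taylor}(a) to $a$ and $b$ with the family $(\e^{|\nu|}X_\nu)$. It shows that $\widehat X$ solves the equation of $X^\e$ up to errors of size $\cC\e^sZ^s$ in the drift and the diffusion. So $\|X^\e-\widehat X\|_{\cX^1}\le\cC_M\e^s$. In case (ii) we have $X^\e=\widehat X$, and $X_\nu=0$ for $|\nu|>s/2$.

{\bf Step 2.} We expand the cost. In case (i), $g$ and $\phi$ are Lipschitz. We replace $X^\e$ by $\widehat X$ and apply Lemma \ref{l-taylor}(a) to them. In case (ii) we apply Lemma \ref{l-taylor}(b). In the quadratic control cost, the only term of weight at least $s$ is $\frac12\e^s\E\int\la Rw,w\ra dt$. So the left side of \eqref{exp} equals $J(\xi,u)+\sum_\nu\e^{|\nu|}J_\nu+O(\e^s)$, where
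$$
J_\nu=\E\Big[\int_{t_0}^{t_1}\Big(T_\nu g+\la Ru,u_\nu\ra+\frac12\sum_{\mu+\mu'=\nu}\la Ru_\mu,u_{\mu'}\ra\Big)dt+T_\nu\phi\Big].
$$
The numbers $c_i=J_{(i,0)}$ do not involve $w$, each $J_{(j,1)}$ is linear in $w$, and $J_{(0,1)}=J'(\xi,u)w$. In the situation of the last assertion, $X_{(1,0)}=y^{v_1}$ and $X_{(2,0)}=\frac12z^{v_1,v_1}$, which gives $c_1$ and $c_2$.

{\bf Step 3.} We identify $J_{(j,1)}$ for $1\le j\le n$. It does not involve $v_i$ for $i>j$. In $T_{(j,1)}\f$, the only terms that depend on $v_j$ are $\f_xX_{(j,1)}$ and $\f_{xx}[X_{(j,0)},X_{(0,1)}]$. Now $X_{(0,1)}=y^w$, and $v_j$ contributes $y^{v_j}$ to $X_{(j,0)}$. Hence it contributes $z^{v_j,w}$ to $X_{(j,1)}$. It follows that $J_{(j,1)}=\cQ(v_j,w)+\ell_j(w)$, where $\ell_j(w)$ is the value of $J_{(j,1)}$ for $v_j=0$.

Put $r=s/j$ and $v_j=0$. Induction on $i\le j$, as in Step 1, bounds $X_{(i,1)}$ in $\cX^{r_i}$ by a multiple of $\|w\|_{r'}$, where $1/r_i=i/s+1/r'\le1$. So every product in $J_{(j,1)}$ is bounded in $L^1$ by a multiple of $\|w\|_{r'}$. The first derivatives $g_x$ and $\phi_x$ multiply only $X_{(j,1)}$. They are bounded in case (i), and $X_{(j,1)}=0$ in case (ii). This proves the bound on $\ell_j$.
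\end{proof}

We now isolate the principal part of $\cQ$. Put
$$
G=\phi_{xx}(X(t_1)),\qquad\Sigma(t)=S(t_1-t)D(t),\qquad\cI v=\int_{t_0}^{t_1}\Sigma v\,dW,
$$
$$
\cQ_0(v,w)=\E\int_{t_0}^{t_1}\la Rv,w\ra dt+\E\la G\,\cI v,\cI w\ra .
$$
Then $\lambda\le G\le\Lambda$ and $R\ge\rho\Sigma^*\Sigma$. With $2\delta_0=\delta\min(1,1+\lambda/\rho)>0$, this gives
\begin{equation}\label{coer}
R+\lambda\Sigma^*\Sigma\ge2\delta_0I .
\end{equation}

\begin{lemma}\label{l-princ}
For $2\le r<\infty$, $v\in\cU^r$ and $w\in\cU^2$,
\begin{equation}\label{princ}
|\cQ(v,w)-\cQ_0(v,w)|\le\cC\sqrt\tau\,\|v\|_r\|w\|_{r'} .
\end{equation}
There is $\tau_0>0$ such that $J(\xi,\cdot)-\frac{\delta_0}2\|\cdot\|_2^2$ is convex when $\tau\le\tau_0$. Neither $\cC$ nor $\tau_0$ depends on $K$.
\end{lemma}

\begin{proof}
By \eqref{see}, for every $r\in(1,\infty)$,
\begin{equation}\label{var}
\|y^v\|_{\cX^r}\le\cC\|v\|_r,\quad\|y^v(t_1)-\cI v\|_{L^r}\le\cC\sqrt\tau\|v\|_r,\quad\|z^{v,w}\|_{\cX^1}\le\cC\sqrt\tau\|v\|_r\|w\|_{r'}.
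\end{equation}
The Hessian $\phi_{xx}$ is bounded by {\bf (S3)}. In case (i), $\phi_x$ is bounded by Lemma \ref{l-dpp}, and in case (ii), $z^{v,w}=0$. This proves \eqref{princ}.

By \eqref{coer} and the It\^o isometry, $\cQ_0(v,v)\ge2\delta_0\|v\|_2^2$. For small $\tau$ we get $\cQ(v,v)\ge\delta_0\|v\|_2^2$ at every $(\xi,u)$. For $v\in\cU^s$, Lemma \ref{l-exp} with $v_1=\pm v$ shows that $\cQ(v,v)$ is the symmetric second derivative of $J(\xi,\cdot)$ at $u$ in the direction $v$. This gives the stated convexity along all lines with directions in $\cU^s$. The remaining directions follow by density.
\end{proof}

Thus, for $\tau\le\tau_0$, $J(\xi,\cdot)$ has a unique minimizer $\bar u$. By \eqref{exp} with $e=0$ and $v_j=0$, $J'$ is the Fr\'echet derivative of $J(\xi,\cdot)$ on $\cU^2$. In particular $J'(\xi,\bar u)=0$.

The following proposition is the main reduction. As in Wigner's $2n+1$ rule in perturbation theory, it suffices to expand the minimizer to half the order required for the minimum.

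\begin{proposition}\label{p-prop}
Let $\tau\le\tau_0$ and let \eqref{ind} hold. Suppose that, for every $x\in H$, every $\Gamma$ and $1\le j\le n$, the second variation at the minimizer of $J(x,\cdot)$ is $s/j$-solvable with constant $M$. Then $[V(t_0,\cdot)]_s\le\cC_{K,M}$ a.s.
\end{proposition}

\begin{proof}
Fix $x$, $\Gamma$ and a unit vector $e$, and apply Lemma \ref{l-exp} at the minimizer $\bar u$. Using \eqref{dual} and solvability, choose $v_1,\dots,v_n$ one after another so that
$$
\cQ(v_j,\cdot)+\ell_j=0,\qquad\|v_j\|_{s/j}\le\cC_{K,M}.
$$
Put $u_\e=\bar u+\sum_j\e^jv_j$ and $P(\e)=\sum_{i\le m}c_i\e^i$. Then \eqref{exp} becomes
$$
|J(x+\e e,u_\e+\e^{s/2}w)-P(\e)|\le\cC_{K,M}\e^s\qquad\text{whenever }\|w\|_2\le1 .
$$
Subtracting the case $w=0$ and using convexity, we get $\|J'(x+\e e,u_\e)\|\le\cC_{K,M}\e^{s/2}$. By strong convexity,
$$
0\le J(x+\e e,u_\e)-\min J(x+\e e,\cdot)\le(2\delta_0)^{-1}\|J'(x+\e e,u_\e)\|^2\le\cC_{K,M}\e^s .
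$$
Hence $|\E V(t_0,x+\e e)-P(\e)|\le\cC_{K,M}\e^s$ for $0\le\e\le1$.

Write $\Delta_y\f(x)=\f(x+y)-\f(x)$. Since $\deg P\le m$, we obtain
$$
|\E\,\Delta_y^{m+1}V(t_0,x)|\le\cC_{K,M}|y|^s
$$
for $|y|\le1/(m+1)$. For larger $y$ this follows from {\bf (S3)}. The expectation is conditional on an arbitrary $\Gamma\in\cF_{t_0}$, so the bound holds a.s.\ without it. By continuity and separability it holds a.s.\ for all $x$ and $y$ at once. Lemma \ref{l-diff} completes the proof.
\end{proof}

\section{Regularity of the value function for Problem (OP)}\label{s-reg}

\subsection{Regularity of the value function: measurable case}

\begin{theorem}\label{t-meas}
Let {\bf (S1)}--{\bf (S3)} hold with $s<s_*$. Then $V$ is of class $C^s$.
\end{theorem}

\begin{remark}\label{r-low}
Assumption {\bf (S2)} for $s$ implies {\bf (S2)} for every smaller noninteger exponent above $2$. So {\bf (S1)}--{\bf (S3)} always make $V$ of class $C^{2+\alpha}$ for some $\alpha\in(0,1)$. If $s>3$ and $\kappa<9$, then $V$ has a bounded H\"older continuous third derivative. If $D=0$, then $\rho$ is arbitrary and there is no restriction on $s$.
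\end{remark}

The proof rests on the following lemma.

\begin{lemma}\label{l-belt}
For $2\le r<s_*$, the form $\cQ_0$ is $r$-solvable, with a constant that depends only on $r,\delta,\rho,\lambda,\Lambda$ and $\sup|D|$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We introduce a martingale transform. Every $\psi\in L^r_{\cF_{t_1}}(\Omega;H)$ can be written as $\psi=\E_{t_0}\psi+\int_{t_0}^{t_1}Z^\psi dW$. The adjoint of $\cI$ is $\cI^*\psi=\Sigma^*Z^\psi$, and $\cI^*\cI=\Sigma^*\Sigma$. By the Burkholder--Davis--Gundy inequalities, $\cI$ and $\cI^*$ are bounded between $\cU^r$ and $L^r$. Put
$$
c=\sqrt{(\rho+\lambda)(\rho+\Lambda)},\qquad N=R+(c-\rho)\Sigma^*\Sigma .
$$
Since $c-\rho\ge\lambda$, \eqref{coer} gives $N\ge2\delta_0I$. Also $N\ge c\Sigma^*\Sigma$, so $0\le c\Sigma N^{-1}\Sigma^*\le I$ on $\cL_2^0$. Define
$$
\cT\psi=\psi-2c\,\cI N^{-1}\cI^*\psi=\E_{t_0}\psi+\int_{t_0}^{t_1}(I-2c\Sigma N^{-1}\Sigma^*)Z^\psi dW .
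$$
The operator in the integrand is a contraction. Lemma \ref{l-burk} gives $|\cT|_{\cL(L^r)}\le r-1$.

{\bf Step 2.} We solve a Beltrami equation. The spectrum of $(G+\rho)/c$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Hence the random operator $\mu=(G+\rho-c)(G+\rho+c)^{-1}$ satisfies
$$
|\mu|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\frac1{s_*-1},\qquad 2c(I-\mu)^{-1}\mu=G+\rho-c .
$$
Since $r<s_*$, the operator $\mu\cT$ is a strict contraction on $L^r$. Given $F\in\cU^r$, we can therefore define $\psi\in L^r$ and $v\in\cU^r$ by
$$
\psi-\mu\cT\psi=2c\,\mu\,\cI N^{-1}F,\qquad v=N^{-1}(F-\cI^*\psi).
$$
The map $F\mapsto v$ is linear and bounded as required. We have $2c\,\cI v=2c\,\cI N^{-1}F+\cT\psi-\psi$. Applying $\mu$ gives $2c\,\mu\,\cI v=(I-\mu)\psi$, that is, $\psi=(G+\rho-c)\cI v$. Consequently
$$
F=Nv+\cI^*(G+\rho-c)\cI v=Rv+\cI^*G\,\cI v .
$$
This says that $\cQ_0(v,w)=\E\int_{t_0}^{t_1}\la F,w\ra dt$ for all $w\in\cU^2$.
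\end{proof}

\begin{proof}[Proof of Theorem \ref{t-meas}]
The exponents $s/j$, $1\le j\le n$, lie in $(2,s_*)$. By Lemmas \ref{l-belt}, \ref{l-princ} and \ref{l-pert}, there are $\tau_1\in(0,\tau_0]$ and $M$ such that $\cQ$ is $s/j$-solvable with constant $M$ for all these $j$ whenever $\tau\le\tau_1$. The length $\tau_1$ does not depend on the constant $K$ in \eqref{ind}. Since $[V(T,\cdot)]_s=[h]_s\le L$, finitely many applications of Proposition \ref{p-prop} cover $[0,T]$.
\end{proof}

\subsection{Regularity of the value function: uniformly continuous case}

\begin{theorem}\label{t-cont}
Let {\bf (S1)}--{\bf (S4)} hold, with any noninteger $s>2$. Then $V$ is of class $C^s$. In particular, if {\bf (S2)} holds for all such $s$, then for each $t$ the function $V(t,\cdot)$ is a.s.\ infinitely Fr\'echet differentiable, and each of its derivatives has a deterministic bound independent of $t$ and $x$.
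\end{theorem}

\begin{proof}
We show that, on short intervals, the second variation at a minimizer is close to a multiplication operator. There are four steps.

{\bf Step 1.} We show that $V_{xx}$ is uniformly continuous in the path and the state. For a path $\gamma$, let $\sV(t,\gamma,x)$ be the value at $(t,x)$ of the problem in which $\beta$ is replaced by $\gamma^t+\beta-\beta^t$. Its coefficients depend only on the increments of $W$ after $t$. Conditionally on $\cF_t$, every control is adapted to these increments, so $\sV(t,\gamma,x)$ is deterministic.

By the proof of Lemma \ref{l-dpp}, only controls with $\E_t\int_t^T|u|^2\le\cC$ matter. Using the same control in two problems, we get from {\bf (S4)} and \eqref{see} that
$$
|\sV(t,\gamma,x)-\sV(t,\gamma',x)|\le\cC\varpi(|\gamma-\gamma'|_t),\qquad|V(t,x)-\sV(t,\gamma,x)|\le\cC\varpi(|\beta-\gamma|_t)\ \text{ a.s.}
$$
Letting $\gamma$ range over a countable dense set gives $V(t,\cdot)=\sV(t,\beta,\cdot)$ a.s.

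By Remark \ref{r-low}, $V$ is of class $C^{2+\alpha}$ for some $\alpha\in(0,1)$. This bound, the Lipschitz bound and {\bf (S3)} can all be expressed through finite differences (Lemma \ref{l-diff}). The law of $\beta$ has full support, so they hold for $\sV(t,\gamma,\cdot)$ for every path $\gamma$. For $\f=\sV(t,\gamma,\cdot)-\sV(t,\gamma',\cdot)$ and $0<\e\le1$, Taylor's formula gives $|\f_x|+|\f_{xx}|\le\cC(\e^{-2}\sup|\f|+\e^\alpha)$. Hence there is a bounded modulus of continuity $\varpi_1$, independent of $t$, such that
\begin{equation}\label{mod}
|\sV_x(t,\gamma,x)-\sV_x(t,\gamma',x')|+|\sV_{xx}(t,\gamma,x)-\sV_{xx}(t,\gamma',x')|\le\varpi_1(|\gamma-\gamma'|_t+|x-x'|).
\end{equation}

{\bf Step 2.} We show that the optimal state has small conditional variance on short intervals. Consider an auxiliary problem with $\tau\le\tau_0$, with minimizer $\bar u$ and state $\oX$. Below, $\eta(\tau)$ denotes positive quantities that tend to $0$ with $\tau$ and do not depend on $t_1$, $x$, $\Gamma$ or $K$.

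Fix $t\in[t_0,t_1)$ and condition on an event $\Gamma'\in\cF_t$ with $\Gamma'\subset\Gamma$. The restriction of $\bar u$ minimizes the auxiliary functional $J(\oX(t),\cdot)$ on $[t,t_1]$. Until \eqref{bmo}, all notation refers to this problem. Let $\hat x$ be the value at $t_1$ of the mild solution of
$$
\dot y=Ay+a(\cdot,\beta^t,y),\qquad y(t)=\oX(t).
$$
It is $\cF_t$-measurable. Since $b$ and $\varpi$ are bounded, the state $X^u$ for any control $u$ satisfies
\begin{equation}\label{near}
\E|X^u(t_1)-\hat x|^2\le\cC(\tau+\|u\|_2^2).
\end{equation}
We have $\E_t\cI w=0$, and $g_x$ and $\phi_x$ are bounded. So \eqref{var} gives
$$
J'(\oX(t),0)w=\E\big\la\sV_x(t_1,\beta,X^0(t_1))-\sV_x(t_1,\beta^t,\hat x),\,\cI w\big\ra+O(\sqrt\tau\|w\|_2).
$$
By \eqref{mod} and \eqref{near}, $\|J'(\oX(t),0)\|\le\eta(\tau)$. Strong convexity yields $\delta_0\|\bar u\|_2\le\eta(\tau)$, and then \eqref{near} yields $\E|\oX(t_1)-\hat x|^2\le\eta(\tau)$.

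Since $\Gamma'$ is arbitrary, the continuous martingale $Y(t)=(\beta(t),\E_t\oX(t_1))$ satisfies
\begin{equation}\label{bmo}
\E\big(|Y(t_1)-Y(\sigma)|^2\,\big|\,\cF_\sigma\big)\le\eta:=\eta(\tau)
\end{equation}
for deterministic $\sigma\in[t_0,t_1]$. Both $Y(t)$ and $\E_t|Y(t_1)|^2$ are continuous, so \eqref{bmo} also holds for stopping times.

{\bf Step 3.} We freeze $G$ along stopping times. Return to the problem on $[t_0,t_1]$. Put $\sigma_0=t_0$ and
$$
\sigma_{i+1}=t_1\wedge\inf\{t>\sigma_i:|Y(t)-Y(\sigma_i)|^2\ge\eta\},\qquad G_i=\sV_{xx}\big(t_1,\beta^{\sigma_i},\E(\oX(t_1)|\cF_{\sigma_i})\big).
$$
Then $G_i$ is $\cF_{\sigma_i}$-measurable, $\lambda\le G_i\le\Lambda$, and a.s.\ $G_i=G$ for large $i$. By \eqref{mod},
$$
|G_{i+1}-G_i|\le\varpi_1(2\sqrt\eta)\,1_{\{\sigma_i<t_1\}} .
$$
Let $k_i$ be the number of indices $j\ge i$ with $\sigma_j<t_1$. If $\sigma_{j+1}<t_1$, then $|Y(\sigma_{j+1})-Y(\sigma_j)|^2=\eta$. Martingale increments are orthogonal, so \eqref{bmo} gives
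\begin{equation}\label{count}
\E(k_i|\cF_{\sigma_i})\le2 .
\end{equation}

Let $r\ge2$, $v\in\cU^r$ and $w\in\cU^2$. Put
$$
M_i=\int_{t_0}^{\sigma_i}\Sigma v\,dW,\qquad M_i'=\int_{t_0}^{\sigma_i}\Sigma w\,dW,\qquad Z_i=\max_{j\le i}|M_j||M_j'|.
$$
By the It\^o isometry,
$$
\E\la G_{i+1}M_{i+1},M'_{i+1}\ra-\E\la G_iM_i,M_i'\ra=\E\int_{\sigma_i}^{\sigma_{i+1}}\la G_i\Sigma v,\Sigma w\ra dt+\E\la(G_{i+1}-G_i)M_{i+1},M'_{i+1}\ra .
$$
Let $\widehat G=G_i$ on $[\sigma_i,\sigma_{i+1})$, and let $\cQ_1(v,w)=\E\int_{t_0}^{t_1}\la(R+\Sigma^*\widehat G\Sigma)v,w\ra dt$. Summing over $i$, with dominated convergence, we obtain
$$
|\cQ_0(v,w)-\cQ_1(v,w)|\le\varpi_1(2\sqrt\eta)\,\E\sum_{i\ge0}Z_{i+1}1_{\{\sigma_i<t_1\}} .
$$
Since $Z_0=0$, the last sum equals $\sum_{j\ge1}(Z_j-Z_{j-1})k_{j-1}$. Here $Z_j-Z_{j-1}$ is nonnegative and $\cF_{\sigma_j}$-measurable, and $k_{j-1}\le1+k_j$. By \eqref{count}, the expectation is at most $3\,\E\sup_jZ_j$. The inequalities of H\"older and Burkholder--Davis--Gundy now give
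\begin{equation}\label{vmo}
|\cQ_0(v,w)-\cQ_1(v,w)|\le\cC\varpi_1(2\sqrt\eta)\,\|v\|_r\|w\|_{r'} .
\end{equation}

{\bf Step 4.} By \eqref{coer}, $R+\Sigma^*\widehat G\Sigma\ge2\delta_0I$. Inverting this operator pointwise shows that $\cQ_1$ is $r$-solvable with constant $(2\delta_0)^{-1}$ for every $r\ge2$. By \eqref{princ}, \eqref{vmo} and Lemma \ref{l-pert}, there is $\tau_2\in(0,\tau_0]$, independent of $K$, with the following property. If $\tau\le\tau_2$, then the second variation at every minimizer is $s/j$-solvable with constant $\delta_0^{-1}$ for $1\le j\le n$. Starting from $V(T,\cdot)=h$, finitely many applications of Proposition \ref{p-prop} complete the proof.
\end{proof}

\section{Relationships between PMP and DPP for Problem (OP)}\label{s-rel}

For an optimal pair $(\oX,\bar u)$, let $(p,q)$ be the mild solution of the first order adjoint equation (see \cite[Chapters 4 and 12]{LZ})
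$$
dp=-\big(A^*p+a_x^*p+b_x^*q-g_x\big)dt+q\,dW,\qquad p(T)=-h_x(\oX(T)).
$$
Put $\bar b=b(\cdot,\oX)+D\bar u$. In \cite[Theorem 3.2]{LG}, the identities $p=-V_x$ and $q=-V_{xx}\bar b-\Phi_x$ are derived for a smooth value function whose martingale part has a smooth integrand $\Phi$. We do not construct the field $\Phi$. The role of $\Phi_x(t,\oX(t))$ is played by the limit
\begin{equation}\label{psi}
\la\Psi(t)e,k\ra=\lim_{\e\downarrow0}\frac1\e\,\E_t\Big[\big\la V_x(t+\e,S(\e)\oX(t)),k\big\ra\,\big\la W(t+\e)-W(t),e\big\ra\Big],
\end{equation}
where $e\in\widetilde H$ and $k$ lies in the domain of $A$.

\begin{theorem}\label{t-rel}
Let {\bf (S1)}--{\bf (S3)} hold. Then {\bf Problem (OP)} has a unique optimal control. For a.e.\ $t$, the limit \eqref{psi} exists in $L^1(\Omega)$ and defines an $\cL_2^0$-valued random variable, and a.s.
\begin{equation}\label{rel}
p(t)=-V_x(t,\oX(t)),\qquad q(t)=-V_{xx}(t,\oX(t))\bar b(t)-\Psi(t).
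\end{equation}
If the coefficients are deterministic, then $\Psi=0$ and $\bar u(t)=\mathbf u(t,\oX(t))$, where
$$
\mathbf u=-(R+D^*V_{xx}D)^{-1}(B^*V_x+D^*V_{xx}b).
$$
If, in addition, {\bf (S4)} holds and {\bf (S2)} holds for every $s$, then $\mathbf u$ and all its derivatives in $x$ are bounded.
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove existence, uniqueness and the first identity. By Remark \ref{r-low}, $V$ is of class $C^{2+\alpha}$. Divide the time interval into pieces of length at most $\tau_0$. By \eqref{dpp}, a control is optimal if and only if it solves the successive auxiliary problems. Each has a unique solution by Lemma \ref{l-princ}. This applies to any initial time.

The function $y\mapsto\cJ(t,\oX(t)+y;\bar u)-V(t,\oX(t)+y)$ is nonnegative and vanishes at $0$. By the duality between the linearized and the adjoint equations, the derivative of its first term in the direction $y$ is $-\la p(t),y\ra$. This gives the first identity in \eqref{rel}. The same duality, applied to variations of the control, gives
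\begin{equation}\label{stat}
R\bar u=B^*p+D^*q .
\end{equation}

{\bf Step 2.} We show that $V_{xx}$ is weakly right continuous in time. Along the optimal state starting from $(t,x)$, the value equals the conditional expectation of the remaining cost, which is continuous in time. With Lemma \ref{l-dpp}, this gives $V(t+\e,x)\to V(t,x)$ in probability as $\e\downarrow0$. By the uniform $C^{2+\alpha}$ bound, $V_{xx}$ is uniformly approximated by second difference quotients and is equicontinuous in $x$. Hence $G_\e=V_{xx}(t+\e,S(\e)\oX(t))$ satisfies $\la G_\e k,k'\ra\to\la G_0k,k'\ra$ in probability for all $k,k'\in H$.

{\bf Step 3.} We prove the second identity. Let $t$ be a Lebesgue point of $(q,\bar b)$ in the mean square sense. Put $\zeta_\e=\la W(t+\e)-W(t),e\ra$. The process $\la p,k\ra$ is an It\^o process with square integrable drift, so
$$
\e^{-1}\E_t[\la p(t+\e),k\ra\zeta_\e]\to\la q(t)e,k\ra\quad\text{in }L^1 .
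$$
Let $\theta_\e=\oX(t+\e)-S(\e)\oX(t)$. Then $\theta_\e=\bar b(t)(W(t+\e)-W(t))+o(\sqrt\e)$ in $L^2$, and
$$
-p(t+\e)=V_x(t+\e,S(\e)\oX(t))+G_\e\theta_\e+O(|\theta_\e|^{1+\alpha}).
$$
Pair this with $k$, multiply by $\zeta_\e/\e$, and apply $\E_t$. The remainder contributes $O(\e^{\alpha/2})$ in $L^1$. The operators $G_\e$ are uniformly bounded, and the law of $\bar b(t)(W(t+\e)-W(t))/\sqrt\e$ in $H$ does not depend on $\e$. So Step 2 lets us replace $G_\e$ by $G_0$, and the middle term converges to $\la G_0\bar b(t)e,k\ra$. Therefore the limit \eqref{psi} exists and \eqref{rel} holds.

For deterministic coefficients, $V$ is deterministic and so $\Psi=0$. Substituting \eqref{rel} into \eqref{stat} gives the feedback formula, since $R+D^*V_{xx}D\ge2\delta_0I$. The last assertion follows from Theorem \ref{t-cont}.
\end{proof}

\section{Illustrative examples}\label{s-ex}

\subsection{A controlled stochastic heat equation}

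Let $\mathcal O\subset\RR^d$ be a bounded domain, let $H=U=L^2(\mathcal O)$, and let $W=(W_1,W_2)$. With Dirichlet boundary conditions, $b_0\in H$ and $\theta>0$, consider
$$
dy=(\Delta y+u)dt+u\,dW_1+b_0\,dW_2,\qquad\E\Big[\frac12\int_0^T|u|^2dt+\theta\big(1+|y(T)-y_d|_H^2\big)^{1/2}\Big]\to\min,
$$
where $y_d$ is a bounded $\cF_T$-measurable target. Assumptions {\bf (S1)}--{\bf (S3)} hold for every $s$, with $\rho=1$, $\lambda=0$ and $\Lambda=\theta$. By Theorem \ref{t-meas}, $V$ has three continuous derivatives for every such target if $\theta<8$. If $y_d$ is a uniformly continuous functional of $W$, then $V$ is $C^\infty$ for every $\theta$ by Theorem \ref{t-cont}. Note that {\bf (S2)} is a Fr\'echet condition, so it excludes nonlinear Nemytskii operators on $L^2(\mathcal O)$.

\subsection{Sharpness of the exponent}

Let $H=U=\RR$, $W=(W_1,W_2)$ and $\rho,\Lambda>0$. Consider
\begin{equation}\label{ex}
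dX=u\,dW_1,\qquad\E\Big[\frac\rho2\int_0^Tu^2dt+1_\Xi\,\chi(X(T))\Big]\to\min,
\end{equation}
where $\Xi\in\cF_T$, $\chi''\in C_c^\infty(\RR)$ and $0\le\chi''\le\Lambda$. Assumptions {\bf (S1)}--{\bf (S3)} hold for every $s$, with $\lambda=0$ and $\kappa=1+\Lambda/\rho$. The first sentence of {\bf (S4)} holds too, so only the continuity in the path is missing.

\begin{theorem}\label{t-sharp}
For all $\rho,\Lambda>0$ one can choose $\Xi$ and $\chi$ in \eqref{ex} so that no polynomial $P$ satisfies $V(0,x)=P(x)+o(|x|^{s_*})$ as $x\to0$. Thus $V$ is not of class $C^s$ for any $s>s_*$, and $V(0,\cdot)$ is not three times differentiable at $0$ if $\kappa\ge9$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We construct the event. Put $k=\sqrt\kappa$, so that $1-1/k=2/s_*$, and fix an integer $n_0>s_*$. We build a planar martingale that starts at $(n_0,n_0)$. Stage $n$ begins at $(n,n)$ and has two moves.
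\begin{itemize}
\item The first coordinate goes to $n+1$ with probability $n/(n+s_*/2)$. Otherwise it goes to $n/k$, and the process stops.
\item If the process has not stopped, the second coordinate goes to $n+1$ with probability $1-s_*/(2n+2)$. Otherwise it goes to $(n+1)/k$, and the process stops.
\end{itemize}
Both moves have mean zero. The $i$th move, $i\ge0$, takes place on $[T-2^{-i}T,T-2^{-i-1}T]$. It is decided by the increment of $W_1$ on this interval for the first coordinate, and by that of $W_2$ for the second. Let $\Xi$ be the event that the process stops at a move of the first coordinate.

Stage $n$ is passed with probability $1-s_*/n+O(n^{-2})$. So it is reached with probability comparable to $n^{-s_*}$, and the process stops there in $\Xi$ with probability comparable to $n^{-s_*-1}$. As $s_*>2$, the martingale is bounded in $L^2$. Let $(\xi,\zeta)$ be its final value divided by $n_0$. By martingale representation,
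$$
\xi=1+\int_0^Tv\,dW_1,\qquad\zeta=1+\int_0^Tv'\,dW_2 .
$$
Moreover, $\xi>0$ and
\begin{equation}\label{tail}
\PP(\xi>y)\le\cC y^{-s_*}\quad(y>0),\qquad\PP(\Xi\cap\{\xi>y\})\ge\cC^{-1}y^{-s_*}\quad(y\ge1).
\end{equation}
Put $G=\rho+\Lambda1_\Xi$. We have $\zeta=k\xi$ on $\Xi$ and $\zeta=\xi/k$ off $\Xi$, so $G\xi=\rho k\zeta$. Since integrals against $W_1$ and $W_2$ are orthogonal, every controlled state starting from $x$ satisfies
\begin{equation}\label{orth}
\E[G\xi X(T)]=\rho kx .
\end{equation}
In particular, $\E[G\xi^2]=\rho k$.

{\bf Step 2.} We estimate $V$ from both sides. Choose $\chi$ with $\chi(0)=\chi'(0)=0$, $\chi''=\Lambda$ on $[-N,1]$ and $\chi''=0$ on $[2,\infty)$, where $N\ge1$ is fixed below. Put $\tilde h(y)=\frac\rho2y^2+1_\Xi\chi(y)$. By the It\^o isometry, $V(0,x)+\frac\rho2x^2=\inf_u\E\tilde h(X(T))$. Define
$$
d(x)=\frac{\rho(k-1)}2x^2-V(0,x).
$$
The function $\frac\Lambda2y^2-\chi(y)$ is nonnegative, and it is at least $\Lambda/2$ for $y\ge3$. The control $u=xv$ gives $X(T)=x\xi$. Therefore $d\ge0$ and, by \eqref{tail},
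$$
d(x)\ge\tfrac\Lambda2\,\PP(\Xi\cap\{x\xi>3\})\ge c_1x^{s_*}\qquad(0<x\le1),
$$
with $c_1>0$ independent of $N$.

For the opposite bound, let $\tilde h^*$ be the convex conjugate of $\tilde h$. Fenchel's inequality and \eqref{orth} give $\E\tilde h(X(T))\ge\rho kx^2-\E\tilde h^*(Gx\xi)$ for every control. If $y\in[-N,1]$, then $\tilde h^*(Gy)=\frac G2y^2$. For all $y$ we have $\tilde h^*(Gy)\le G^2y^2/(2\rho)$. Hence
$$
d(x)\le\cC\,\E\big[x^2\xi^2\,1_{\{x\xi\notin[-N,1]\}}\big]\le
\begin{cases}c_2x^{s_*},&x>0,\\ c_2N^{2-s_*}|x|^{s_*},&x<0,\end{cases}
$$
with $c_2$ independent of $N$. Fix $N$ so that $c_2N^{2-s_*}\le c_1/2$.

{\bf Step 3.} Suppose that $d$ were a polynomial up to $o(|x|^{s_*})$. Since $d=O(|x|^{s_*})$, that polynomial would have no terms of degree below $s_*$. Then $|d(x)|/|x|^{s_*}$ would have the same limit from both sides of $0$. But this ratio is at least $c_1$ on the right and at most $c_1/2$ on the left, a contradiction.
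\end{proof}

Two further hypotheses cannot be dropped either.

\begin{remark}
The inequality $\lambda>-\rho$ must be strict, even for deterministic data. In \eqref{ex}, replace the terminal cost by $2\rho\cos X(T)$. For $t<T$, the function $V(t,x)+\frac\rho2x^2$ is the convex envelope of $\rho(\frac12x^2+2\cos x)$. It is $C^{1,1}$, but its second derivative jumps at the positive root of $x=2\sin x$.
\end{remark}

\begin{remark}
Theorem \ref{t-meas} fails for general smooth uniformly convex control costs. In \eqref{ex}, keep $\Xi$ as above, take the terminal cost $\frac\Lambda21_\Xi X(T)^2$, and add a running cost $\psi(u)$. Here $\psi$ is smooth and convex, $\psi=0$ on $[-1,1]$, and $\psi''=1$ outside $[-2,2]$. By \eqref{orth}, the cost of $u$ equals
$$
\frac{\rho(k-1)}2x^2+\frac12\E\big[G(X(T)-x\xi)^2\big]+\E\int_0^T\psi(u)dt .
$$
Take $u=xv$ for an upper bound. For a lower bound, use $G\ge\rho$ and minimize pointwise in $u$. This gives
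$$
\cC^{-1}x^2\,\E\int_0^Tv^21_{\{|xv|>6\}}dt\le V(0,x)-\frac{\rho(k-1)}2x^2\le\E\int_0^T\psi(xv)dt=o(x^2).
$$
If $V(0,\cdot)$ were $C^{2+\alpha}$, then $v$ would lie in $L^r((0,T)\times\Omega)$ for some $r>2$. H\"older's inequality excludes this: the first move of stage $n$ has variance comparable to $n^{1-s_*}$ and lasts a time comparable to $4^{-n}$.
\end{remark}

We leave open the endpoint $s=s_*$ of Theorem \ref{t-meas} when $s_*$ is not an integer. We also do not know whether Theorem \ref{t-cont} extends to unbounded $b$ or to state costs of quadratic growth.

\section{Appendix}

Throughout this section, $s=m+\alpha$ with $m\ge2$ and $0<\alpha<1$. The first lemma is the classical description of H\"older classes by differences. We include a proof to show that the constant does not depend on the dimension.

\begin{lemma}\label{l-diff}
Let $\f:H\to\RR$ be continuous, with $|\Delta_y^2\f(x)|\le K|y|^2$ and $|\Delta_y^{m+1}\f(x)|\le K|y|^s$ for all $x,y\in H$. Then $\f$ is $m$ times Fr\'echet differentiable and $[\f]_s\le C_sK$, where $C_s$ depends only on $s$.
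\end{lemma}

\begin{proof}
Suppose first that $\dim H\le m+1$. For a standard mollifier $\eta$, put
$$
\f_j(x)=\f(x)+(-1)^m\int\Delta^{m+1}_{2^{-j}y}\f(x)\,\eta(y)dy .
$$
Then $|\f_j-\f|\le C_sK2^{-js}$. The terms $\f(x)$ cancel, so $\f_j=\f*\psi_j$, where $\psi_j$ is the dilation at scale $2^{-j}$ of a fixed $\psi\in C_c^\infty$ with integral one. Therefore
$$
\f=\f*\psi_0*\psi_0+\sum_{j\ge0}(\f_{j+1}-\f_j)*(\psi_{j+1}+\psi_j).
$$
The distributional Hessian of $\f$ is bounded by $K$, so the derivatives of orders $2,\dots,m+1$ of the first term are bounded by $C_sK$. The $i$th derivative of the $j$th summand is bounded by $C_sK2^{j(i-s)}$ for $i\le m+1$. These bounds are summable for $i\le m$. Splitting the sum at $2^{-j}\approx|x-y|$ gives the H\"older bound.

For general $H$, apply this to all affine subspaces of dimension at most $m+1$. The directional derivatives up to order $m$ exist, are multilinear, and satisfy the stated bounds in operator norm. The first derivative at a point is a bounded functional because $\f$ is continuous and has bounded second differences. Taylor's formula along lines shows that these are Fr\'echet derivatives.
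\end{proof}

For a pair $\nu=(i,l)$ of nonnegative integers, put $|\nu|=i+ls/2$. Let $\cN$ be the set of $\nu$ with $0<|\nu|<s$. It consists of the pairs $(i,0)$ with $1\le i\le m$ and $(j,1)$ with $0\le j<s/2$. Given a map $\f$ from $H$ to a Hilbert space, a point $x$ and a family $(x_\nu)_{\nu\in\cN}$ in $H$, define
$$
T_\nu\f=\sum_{j=1}^m\frac1{j!}\sum_{\nu_1+\dots+\nu_j=\nu}\f^{(j)}(x)[x_{\nu_1},\dots,x_{\nu_j}],\qquad\nu\in\cN .
$$

\begin{lemma}\label{l-taylor}
Let $[\f]_s\le K$. Assume that either {\rm(a)} $|\f_x|\le K$ on $H$, or {\rm(b)} $x_\nu=0$ for $|\nu|>s/2$. Then, with $Z=\max_\nu|x_\nu|^{1/|\nu|}$,
$$
\Big|\f\Big(x+\sum_{\nu\in\cN}x_\nu\Big)-\f(x)-\sum_{\nu\in\cN}T_\nu\f\Big|\le C_sKZ^s .
$$
\end{lemma}

\begin{proof}
Put $y=\sum_\nu x_\nu$. The terms with $j=1$ add up to $\f_x(x)y$. A monomial with $j\ge2$ and total weight $\omega$ is bounded by $KZ^\omega$.

If $Z\le1$, then $|y|\le C_sZ$. Taylor's formula of order $m$ has a remainder at most $C_sKZ^s$. The monomials in it that are absent from $\sum_\nu T_\nu\f$ have $j\ge2$ and weight at least $s$, so they obey the same bound.

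If $Z>1$, each monomial with $j\ge2$ in $\sum_\nu T_\nu\f$ is at most $KZ^s$. It remains to bound $|\f(x+y)-\f(x)-\f_x(x)y|$. In case (a) it is at most $2K|y|\le C_sKZ^s$. In case (b) it is at most $K|y|^2\le C_sKZ^s$.
\end{proof}

\end{document}
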